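# All Lipschitz Activation Functions Can Win the Lottery, and Analytic Ones Need No Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A random network of depth $L+1$ is known to contain a subnetwork that approximates a target of depth $L$, provided that the activation function $\phi$ has a suitable slope at the origin. Unless $\phi$ is piecewise linear there, the first two layers must be rescaled by a factor that depends on the accuracy $\epsilon$. If $\phi(0)\ne0$, their weights must also be mirrored. We remove the slope condition and the mirroring for every nonconstant, locally Lipschitz $\phi$. We also remove the rescaling whenever $\phi$ is analytic and nonconstant on some interval, as tanh, sigmoid and GELU are. Independent weights from $U[-1,1]$ then suffice if the overhead of the first layer grows from $\log(1/\epsilon)$ to $\log^2(1/\epsilon)/\log\log(1/\epsilon)$. We prove a matching lower bound for tanh, and show that finite smoothness cannot replace analyticity.

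## 1 Introduction

The strong form [19] of the Lottery Ticket Hypothesis [10] asserts that pruning alone can turn a large random *source* network into an approximation of a smaller *target*. The resulting subnetwork is a lottery ticket (LT). The first existence proofs treated ReLUs and doubled the depth [16, 17, 18]. Burkholz [6, Thm. 2.9] reduced the depth to $L+1$ with a logarithmic width overhead and admitted other activation functions. That theorem has three restrictions.

First, the one-sided slopes of $\phi$ at zero must have a nonzero sum. This excludes $|x|$, shifted and squared ReLUs, and Gaussians.

Second, the first layer is multiplied by a factor $\sigma$ and the second by $1/\sigma$, so that $\phi$ is only evaluated where it is almost piecewise linear. For tanh, $\sigma$ is at most of order $\sqrt\epsilon$. The source weights therefore diverge as $\epsilon\to0$.

Third, if $\phi(0)\neq0$, the weights have to come in exactly opposite pairs (the "looks-linear" initialization).

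We lift these restrictions and determine what this costs. The table lists the width overhead of the first layer, where $\Lambda$ is the logarithmic factor defined in Theorem 2.9. All other hidden layers have overhead $O(\Lambda)$. Section 2.2 compares our $\Lambda$ with the logarithm in [6].

| Activation function | Burkholz [6] | Here, small $\sigma$ | Here, $\sigma=1$ |
|---|---|---|---|
| ReLU, leaky ReLU | $\Lambda$ | $\Lambda$ | $\Lambda$ |
| ELU | $\Lambda$, small $\sigma$ | $\Lambda$ | $\Lambda$ |
| absolute value, shifted ReLU | not covered | $\Lambda$ | $\Lambda$ |
| tanh, GELU, SiLU | $\Lambda$, small $\sigma$ | $\Lambda$ | $\Lambda^2/\log\Lambda$ |
| sigmoid, softplus | $\Lambda$, small $\sigma$, mirrored | $\Lambda$ | $\Lambda^2/\log\Lambda$ |
| squared ReLU, Gaussian, cosine | not covered | $\Lambda$ | $\Lambda^2/\log\Lambda$ |

The entries $\Lambda^2/\log\Lambda$ come with $O(\Lambda^7)$ additional neurons in total.

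**Contributions**
1) We construct LTs of depth $L+1$ for every nonconstant, locally Lipschitz activation function, using independent parameters. One source network serves all targets at once.
2) For activation functions that are analytic on some interval, we cover every scale $\sigma\in(0,1]$.
3) We prove a matching lower bound for tanh. In particular, logarithmic overhead is impossible there without rescaling.
4) For every finite $s$, we give a $C^s$ activation function that needs width polynomial in $1/\epsilon$ when $\sigma=1$.

**Related Literature**
Malach et al. [16] proved existence with polynomial overhead. Logarithmic bounds followed in [17, 18], where Pensia et al. [18] introduced Lueker's subset sum theorem [15] to the subject. They also proved a width lower bound of order $n\log(1/\epsilon)$ for two-layer sources by counting masks. The closest work to ours is [6], together with its convolutional counterpart [7], which has the same restrictions. Recent results concern neuron pruning [9] and quantized weights [13]. The latter refers back to [6] for activation functions other than ReLUs.

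Subset sums of random vectors have been studied for Gaussian [2] and isotropic log-concave [4] samples, with a polynomial loss in the dimension. Our vectors are badly conditioned, and we need linear dependence on the dimension. We build on the Fourier method of Kuperberg, Lovett and Peled [14] and Hoberg and Rothvoss [11], which [4] also uses. We further use vertex rounding as in [3] and the exchange argument of optimal design [8]. Emulating the identity near a point with nonzero derivative is a standard device in approximation theory, see for example [12].

## 2 Constructing Lottery Tickets

The difficulty lies in the first source layer, which must pass linear functions of the input through $\phi$. Burkholz [6] makes the nonlinear part of each neuron negligible. For analytic $\phi$, we instead let the nonlinear parts of different neurons cancel.

**Background and Notation**
A target with architecture $[n_0,\dots,n_L]$ computes $x^{(l)}=\phi(W^{(l)}x^{(l-1)}+b^{(l)})$ on a domain $\mathcal D\subset[-1,1]^{n_0}$. We put $n=\max_l n_l$. The source $f_s$ has the same activation function and architecture $[n_0,n_{s,1},\dots,n_{s,L},n_L]$. We write $f_\epsilon\subset f_s$ if $f_\epsilon$ arises by setting parameters of $f_s$ to zero. Fix a bias range $\beta\ge1$.

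**Assumption 2.1 (Activation function).** $\phi$ is locally Lipschitz and not constant on $[-\beta,\beta]$.

**Assumption 2.2 (Independent initialization at scale $\sigma\in(0,1]$).** The first layer has weights $\sigma w_{kj}$ and biases $b_k\sim U[-\beta,\beta]$. The second layer has weights $a_{ik}/\sigma$. The $w_{kj}$, the $a_{ik}$ and all later weights follow $U[-1,1]$. All these variables are independent, and all other biases are zero.

Both assumptions are in force throughout. Every nonconstant, locally Lipschitz function satisfies the first for some $\beta$. Constants $C,c>0$ may change between occurrences and depend only on $\phi$ and $\beta$, unless stated otherwise. For vectors, $|\cdot|$ is the Euclidean norm.

Given $B\ge\beta$, let $\mathcal F$ be the class of targets with the above architecture, parameters in $[-1,1]$, and pre-activations in $[-B,B]$ on $\mathcal D$. Let $M\geq1$ bound $|\phi|$ on $[-B-1,B+1]$, and let $T\ge1$ be a Lipschitz constant there.

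**Lottery Tickets as Subnetworks**
We adopt the layout of [6]. Each neuron in the first layer keeps at most one input. Each later hidden layer holds several approximate copies of the neurons of one target layer, along with constant neurons that supply biases.

**Subset Sum Approximation**
Our main tool concerns fixed vectors with random scalar coefficients. The next three statements are proved in Appendix A.

**Theorem 2.3 (Subset sums of a frame).** There is a universal $\kappa>0$ with the following property. Let $u_1,\dots,u_K\in\mathbb R^J$ satisfy $\sum_k u_ku_k^\top=\mathrm{Id}$ and $|u_k|^2\le1/\tau$, where $J\le\kappa\tau$. Let $a_k\sim U[-1,1]$ be independent. With probability at least $1-e^{-\kappa\tau}$, every $z$ with $|z|\le\kappa\sqrt\tau$ admits a set $S$ with
$$\Big|z-\sum_{k\in S}a_ku_k\Big|\le e^{-\kappa\tau}.$$

The case $J=1$ gives a version of Lueker's theorem. We will use that its range is linear in $K$.

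**Corollary 2.4 (Scalar subset sums).** For every $D\ge1$ there is $\kappa'>0$ such that the following holds. Let $K\ge1/\kappa'$, let $v_1,\dots,v_K$ be reals with $1/D\le|v_k|\le D$, and let $a_k\sim U[-1,1]$ be independent. With probability at least $1-e^{-\kappa'K}$, every $z\in[-\kappa'K,\kappa'K]$ is within $e^{-\kappa'K}$ of a subset sum of the $a_kv_k$.

The next lemma extracts a suitable frame from a badly conditioned family. Here $e_1,\dots,e_J$ is the standard basis.

**Lemma 2.5 (Frame selection).** Let $t\ge3$ be an integer, $\lambda\in(0,1)$, $H>0$, and $R=3Jt\lceil J\log_2(2/\lambda^2)\rceil$. Let $\mathcal V$ be a finite multiset in the unit ball of $\mathbb R^J$ that contains $R$ copies of each $\lambda e_p$. Suppose that for every $\theta\in\mathbb R^J$, at least $R$ members satisfy $|\langle\theta,v\rangle|\ge|\theta_1|/H$. Then one can select $3Jt$ members such that $\Sigma=\sum vv^\top$ is invertible and
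$$v^\top\Sigma^{-1}v\le\frac3t\ \text{ for every selected }v,\qquad e_1^\top\Sigma^{-1}e_1\le\frac{2H^2}{Jt}.$$

### 2.1 Two Layers for One

#### 2.1.1 Activation Functions

Random biases let us use $\phi$ wherever it is well behaved.

**Lemma 2.6 (Local linearity).** There are $Q\ge1$ and a set $I\subset[-\beta,\beta]$ of positive measure such that $1/Q\le|\phi'|\le Q$ on $I$ and
$$\mu(\sigma):=\sup_{b\in I,\ 0<|u|\le\sigma/Q}\Big|\frac{\phi(b+u)-\phi(b)}u-\phi'(b)\Big|\longrightarrow0\quad\text{as }\sigma\to0.$$
If $\phi$ is $C^2$ and nonconstant on a subinterval of $[-\beta,\beta]$, we can achieve $\mu(\sigma)\le C\sigma$. If it is affine and nonconstant on a subinterval, we can achieve $\mu\equiv0$.

*Proof.* Since $\phi$ is absolutely continuous and nonconstant, $1/Q\le|\phi'|\le Q$ holds on a set of positive measure for some $Q$. By Egorov's theorem, the difference quotients converge uniformly on a subset of positive measure. For the last two claims, take a compact interval with $\phi'\neq0$ in the interior of the given one, enlarge $Q$, and use Taylor's theorem. ∎

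We fix such a choice. For $\Lambda\ge2$ we distinguish two cases, each with its own first-layer width $N(\Lambda)$.

**(A) Any activation function.** The scale satisfies $\mu(\sigma)\le e^{-C\Lambda}$, with $C$ sufficiently large. We put
$$N(\Lambda)=n_0\Lambda+\log(1/\sigma).$$

**(B) Any scale.** $\phi$ is real analytic and nonconstant on a subinterval of $[-\beta,\beta]$. We put
$$N(\Lambda)=n_0\Lambda\Big\lceil\frac{\Lambda}{\log(\Lambda/\sigma)}\Big\rceil+\Lambda^7+\log(1/\sigma).$$

Case (A) holds for all small $\sigma$. For $\phi$ with a nonconstant $C^2$ piece it holds with $\log(1/\sigma)=O(\Lambda)$, so that $N(\Lambda)=O(n_0\Lambda)$. For $\phi$ with a nonconstant affine piece it holds with $\sigma=1$.

In case (B), write $c_p(b)=\phi^{(p)}(b)/p!$. There we take $I$ to be a compact interval and use Cauchy's estimates to choose $Q$ such that, for all $b\in I$ and $p\geq 1$, we have $|c_1(b)|\ge1/Q$ and $|c_p(b)|\le Q^p$, and the Taylor series at $b$ represents $\phi$ within radius $1/Q$.

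#### 2.1.2 Lottery Ticket Existence (Two-for-One)

A neuron with a single input $x$ contributes $a_k\big(g_k(x)+\phi(b_k)/\sigma\big)$ to the second layer, where
$$g_k(x)=\frac{\phi(b_k+\sigma w_kx)-\phi(b_k)}\sigma .$$

**Lemma 2.7 (Representation of linear functions).** There are constants $C_0,\Lambda_*$ such that the following holds for $\Lambda\ge\Lambda_*$. In case (A), let $K=P=\lceil C_0\Lambda\rceil$. In case (B), let
$$J=\lceil4\Lambda/\log(\Lambda/\sigma)\rceil,\qquad K=3J\lceil C_0\Lambda\rceil,\qquad P=\lceil\Lambda^7\rceil .$$
Fix $b_1,\dots,b_P\in I$ and draw independent $w_k,a_k\sim U[-1,1]$. With probability at least $1-e^{-\Lambda}$ over $w$, there is a block $\mathcal B$ of at most $K$ indices, chosen without knowledge of $a$, with the following property. With probability at least $1-e^{-\Lambda}$ over $a$, every $z\in[-1,1]$ admits $S\subset\mathcal B$ with
$$\sup_{|x|\le1}\Big|zx-\sum_{k\in S}a_kg_k(x)\Big|\le e^{-\Lambda}.$$

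*Proof Outline.* Case (A) is a scalar subset sum problem. In case (B), we encode $g_k$ by its first $J$ Taylor coefficients and aim at $ze_1$. Polynomial inequalities verify the hypothesis of Lemma 2.5, and Theorem 2.3 applies to the selected vectors. The full proof is in Appendix B.1.

**Theorem 2.8 (LT existence, Two-for-One).** Let $m\geq1$ and $\Lambda\ge\max\{2,\log(n_0m)\}$. Suppose that (A) or (B) holds and $n_{s,1}\ge CN(\Lambda)$. Fix $m$ neurons of the second layer. With probability at least $1-e^{-\Lambda}$, there is one mask for the first layer with the following property. For each of the $m$ neurons and all $z\in[-1,1]^{n_0}$ and $|z_0|\le\beta$, its incoming weights can be pruned so that its pre-activation is within $e^{-\Lambda}$ of $\langle z,x\rangle+z_0$ on $[-1,1]^{n_0}$.

*Proof Outline.* We choose a block for each input in turn. Rejected neurons remain available for the other inputs, so the pool size $P$ is paid only once. The intercepts $\phi(b_k)/\sigma$ add up to a large offset, which is the reason for the mirrored weights in [6]. However, each neuron has just one offset. By the linear range in Corollary 2.4, it can be cancelled at the cost of a constant factor in width and $O(\log(1/\sigma))$ further neurons. The full proof is in Appendix B.2.

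### 2.2 Multi-layer Lottery Ticket Existence

Combining Theorem 2.8 with the one-layer-for-one construction of [6] gives our main result.

**Theorem 2.9 (LT existence, $L+1$ construction).** Let $\epsilon,\delta\in(0,1)$ and
$$\Lambda_0=\log\frac{2M}{\epsilon\delta}+L\log(4nT),\qquad\Lambda=\Lambda_0+L\log\Lambda_0 .$$
Suppose that (A) or (B) holds and that the source network of depth $L+1$ satisfies
$$n_{s,1}\ge CN(\Lambda),\qquad n_{s,l+1}\ge Cn_l\Lambda\quad(1\le l<L).$$
Then, with probability at least $1-\delta$, for every $f_t\in\mathcal F$ there is $f_\epsilon\subset f_s$ with $\sup_{x\in\mathcal D}|f_{t,i}(x)-f_{\epsilon,i}(x)|\le\epsilon$ for all outputs $i$.

The proof is in Appendix B.3.

The logarithm in [6] involves a product of weight norms where ours involves $(nT\Lambda_0)^L$. These have logarithms of the same order when $\|W^{(l)}\|_\infty\ge n^{\Omega(1)}$ and $\Lambda_0\le n^{O(1)}$. Here $\|\cdot\|_\infty$ is the largest absolute row sum. For very deep targets with small norms, the bound stated in [6] is smaller.

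That bound is derived for two networks of the same architecture [6, Lemma 2.8], so it treats all copies of a neuron as equal. With independent weights they are only approximately equal. If two copies output $x+e$ and $x-e$ and are read with weights $a$ and $-a$, the subset sum is zero but the next neuron receives $2ae$. Our $\Lambda$ accounts for this effect, and we do not claim the smaller bound for independent weights. It does hold when the copies are tied.

**Corollary 2.10 (Tied copies).** Modify Assumption 2.2 so that source layer $l+1$, for $1\le l<L$, consists of $n_l+1$ equally large groups whose members share their incoming weights. Let $\Gamma\ge1$, and restrict $\mathcal F$ to targets with $\prod_{k=l}^{l'}T\|W^{(k)}\|_\infty\le\Gamma$ for all $2\le l\le l'\le L$. Then Theorem 2.9 holds with $\Lambda=\log\big(8nLMT\Gamma/(\epsilon\delta)\big)$.

## 3 Lower Bounds

The extra factor in case (B) is necessary. The following bound holds for all masks, whether or not they follow our construction.

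**Theorem 3.1 (Necessary width for tanh).** Let $\phi=\tanh$, $\beta=1$, and let $A\ge2$ be an integer. There is $c=c(A)>0$ such that the following holds. Put $\Lambda=\log(1/\epsilon)$, and suppose that $n\le\Lambda^A$ and $\log(1/\sigma)\le\Lambda^{1-1/A}$. Let the target have $n$ outputs, each equal to $\tanh(x_1+\dots+x_n)$ on $[-1,1]^n$. If the source has architecture $[n,m,n]$ with
$$m\le c\,\frac{n\Lambda^2}{\log(\Lambda/\sigma)},$$
then the probability that some subnetwork approximates all outputs within $\epsilon$ tends to zero as $\epsilon\to0$, uniformly in $n,m,\sigma$.

*Proof Outline.* A ticket must cancel Taylor coefficients up to a degree $J$ of order $\Lambda/\log(\Lambda/\sigma)$. This forces every hidden neuron in use to have boundedly many inputs, and every input to use at least $J$ neurons. Each output then faces $\Omega(nJ)$ linearly independent constraints of precision $\epsilon^{\Omega(1)}$, and there are too few masks to meet them. The full proof is in Appendix B.4.

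For $\Lambda^6\le n\le\Lambda^A$ and $\delta=1/2$, this matches Theorem 2.9 up to a constant factor, jointly in $n$, $\epsilon$ and $\sigma$. Next we show that case (B) does not extend to finitely smooth functions.

**Theorem 3.2 (Finite smoothness is not enough).** Let $s\ge1$ be an integer and $\sigma=\beta=1$. Consider the $C^s$ function
$$\phi(u)=2u+\sum_{r\ge1}2^{-(s+1)r}\sin(2^ru).$$
Let $\epsilon\in(0,1)$. If a source with architecture $[1,m,1]$ contains an $\epsilon$-approximation of $\phi(x)$ on $[-1,1]$ with probability at least $1/2$, then $m\ge c\,\epsilon^{-1/(6s+9)}$.

The proof is in Appendix B.5.

## 4 Discussion

Neither the shape of $\phi$ at the origin nor its intercept obstructs LTs of depth $L+1$. At a fixed initialization scale, what matters is the most regular piece of $\phi$. An affine piece gives logarithmic overhead. An analytic piece gives almost squared logarithmic overhead in one layer. With finite smoothness alone, the overhead can be polynomial.

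Our results concern existence, and we have not optimized the constants or the additive term $\Lambda^7$. For very rough $\phi$, the term $\log(1/\sigma)$ in case (A) can dominate. The lower bounds use targets of depth one, so deeper targets might allow savings. It also remains open whether Corollary 2.10 holds with independent weights.

## A Subset Sum Approximation

### A.1 Proof of Theorem 2.3

We use two published inequalities.

**(BL1)** [5] If a probability density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq\gamma\,\mathrm{Id}$ and $\gamma>0$, then $\theta\mapsto\langle\theta,y\rangle$ has variance at most $|y|^2/\gamma$.

**(BL2)** [1] If unit vectors $\hat u_k$ and numbers $d_k>0$ satisfy $\sum d_k\hat u_k\hat u_k^\top=\mathrm{Id}$ in $\mathbb R^J$, then $\int\prod_kf(\langle\theta,\hat u_k\rangle)^{d_k}\,d\theta\le(\int f)^J$ for every integrable $f\ge0$.

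Discard zero vectors. All constants in this proof are universal. Since $\tau\ge1/\kappa$, we may assume that $\tau$ is large. Split $a_k=a_k'+a_k''$ with $a_k'=a_k\mathbf 1\{|a_k|\le1/2\}$. Both parts are symmetric, with variances $1/24$ and $7/24$, and at most one of them is nonzero.

*Step 1: Concentration.* For a unit vector $\theta$, we have $\sum\langle\theta,u_k\rangle^2=1$ and $\sum\langle\theta,u_k\rangle^4\le1/\tau$. Apply Hoeffding's inequality on a $1/4$-net of the sphere with at most $9^J$ points. With probability at least $1-8\cdot9^Je^{-c\tau}$,
$$\sum a_k'^2u_ku_k^\top\succeq\frac{\mathrm{Id}}{25},\qquad\sum a_k''^2u_ku_k^\top\succeq\frac{\mathrm{Id}}4,\qquad\Big|\sum a_k'u_k\Big|,\ \Big|\sum a_k''u_k\Big|\le\frac{\sqrt\tau}{20}.\tag{1}$$

*Step 2: Coarse approximation.* Assume (1). Consider the convex set $Z=\{\sum\lambda_ka_k''u_k:\lambda\in[0,1]^K\}$. Because $|a_k''\langle\theta,u_k\rangle|\le\tau^{-1/2}$, its support function at a unit vector $\theta$ is
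$$\frac12\sum|a_k''\langle\theta,u_k\rangle|+\frac12\sum a_k''\langle\theta,u_k\rangle\ge\frac{\sqrt\tau}8-\frac{\sqrt\tau}{40}=\frac{\sqrt\tau}{10}.$$
Thus $z'=z-\frac12\sum a_k'u_k$ lies in $Z$ whenever $|z|\le\sqrt\tau/20$.

A vertex of the polytope of all $\lambda$ representing $z'$ has at most $J$ fractional coordinates. Rounding these independently and without bias gives mean square error at most $J/(4\tau)$. Hence there is a set $S''$ for which $y=2(z'-\sum_{S''}a_k''u_k)$ satisfies $|y|^2\le J/\tau\le1/25$. For any signs $\varepsilon_k$,
$$z-\sum_{k\in S''}a_k''u_k-\sum_{k:\,\varepsilon_k=1}a_k'u_k=\frac12\Big(y-\sum_k\varepsilon_ka_k'u_k\Big).$$
The two sums on the left form a subset sum of the $a_ku_k$. It remains to approximate every $y$ with $|y|\le1/5$ by a signed sum of the $a_k'u_k$.

*Step 3: Fine approximation.* There is $c_1>0$ such that, for all real $s$,
$$\mathbb E|\cos(a_k's)|\le1-\frac12\mathbb E\sin^2(a_k's)=1-\frac18\Big(1-\frac{\sin s}s\Big)\le e^{-2c_1\min\{1,s^2\}}.\tag{2}$$
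Put $\eta=e^{-c_1\tau/2}$. Given $a$, let $p$ be the density of $\sum\varepsilon_ka_k'u_k+\eta^2G$, with independent uniform signs and a standard Gaussian vector $G$. Fourier inversion gives
$$(2\pi)^Jp(y)=\int F(\theta)\cos\langle\theta,y\rangle\,d\theta,\qquad F(\theta)=e^{-\eta^4|\theta|^2/2}\prod_k\cos(a_k'\langle\theta,u_k\rangle).$$

On the ball $\mathbb B=\{|\theta|\le\sqrt\tau\}$, the arguments of the cosines in $F$ are at most $1/2$ in modulus. As $\cos s\ge e^{-s^2}$ there, $F\ge e^{-|\theta|^2}$. Markov's inequality then gives $\int_{\mathbb B}F\ge\pi^{J/2}(1-J/(2\tau))\ge1$.

Under (1), the Hessian of $-\log F$ on $\mathbb B$ is at least $\mathrm{Id}/25$. Since $F$ is even, (BL1) and $\cos s\ge1-s^2/2$ yield
$$\int_{\mathbb B}F(\theta)\cos\langle\theta,y\rangle\,d\theta\ge\frac12\qquad\text{for all }|y|\le\frac15 .$$

For the complement, let $\psi(\theta)=\sum_k\min\{1,\langle\theta,u_k\rangle^2\}$. This function equals $\tau$ on $\partial\mathbb B$ and is nondecreasing along rays. Put $d_k=|u_k|^2$, $\hat u_k=u_k/|u_k|$, and $f(s)=\exp(-c_1\min\{\tau,s^2\}-\eta^4s^2/2)$. By (2) and $d_k\le1/\tau$, for $\theta\notin\mathbb B$,
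$$\mathbb E|F(\theta)|\le e^{-c_1\tau}e^{-c_1\psi(\theta)-\eta^4|\theta|^2/2}\le e^{-c_1\tau}\prod_kf(\langle\theta,\hat u_k\rangle)^{d_k}.$$
Our choice of $\eta$ gives $\int f\le C_1:=\sqrt{\pi/c_1}+\sqrt{2\pi}$. By (BL2) and Markov's inequality, $\int_{\mathbb B^c}|F|\le1/4$ except with probability $4C_1^Je^{-c_1\tau}$.

On both good events, $p(y)\ge(2\pi)^{-J}/4$ for all $|y|\le1/5$. If no signed sum were within $\eta$ of such a $y$, we would have $p(y)\le\exp(c_1\tau J-e^{c_1\tau}/2)$. This is a contradiction for large $\tau\ge J$. Finally, if $\kappa$ is small and $J\le\kappa\tau$, both $\eta$ and the total failure probability are at most $e^{-\kappa\tau}$. ∎

### A.2 Proof of Corollary 2.4

Let $v=(v_1,\dots,v_K)$. Apply Theorem 2.3 with $J=1$, $u_k=v_k/|v|$ and $\tau=K/D^4$. After multiplication by $|v|$, the range is at least $\kappa K/D^3$ and the error is at most $D\sqrt Ke^{-\kappa K/D^4}$. The claim follows for small $\kappa'$. ∎

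### A.3 Proof of Lemma 2.5

Put $r=\lceil J\log_2(2/\lambda^2)\rceil$, and write $\Sigma_D=\sum_{v\in D}vv^\top$. Extract disjoint families $D_1,\dots,D_{rt}$ of size $2J$, where each $D_s$ maximizes $\Delta_s=\det\Sigma_{D_s}$ among the remaining vectors.

The $\Delta_s$ are nonincreasing. The trace bound gives $\Delta_s\le2^J$. A copy of every $\lambda e_p$ always remains, so $\Delta_s\ge\lambda^{2J}$. Split the sequence into $r$ consecutive runs of length $t$. Since $2^r\ge2^J\lambda^{-2J}$, in some run the determinant drops by a factor of at most two. Let $\mathcal V'$ consist of all vectors that were available when this run began.

We claim that $\ell:=v^\top\Sigma_D^{-1}v\le3$ for every $v\in\mathcal V'$ and every $D$ in the run. This is clear if $v\in D$. Otherwise, let $D'=D\cup\{v\}$, whose determinant is $(1+\ell)\det\Sigma_D$. The $2J+1$ numbers $u^\top\Sigma_{D'}^{-1}u$, $u\in D'$, sum to $J$, so one of them is below $1/2$. Deleting that $u$ retains at least half of the determinant. By maximality of the first family in the run,
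$$\tfrac12(1+\ell)\det\Sigma_D\le2\det\Sigma_D,$$
which proves the claim.

Select all $2Jt$ vectors of the run. The claim says that $vv^\top\preceq3\Sigma_D$, and summing over the run gives $vv^\top\preceq(3/t)\Sigma$ for all $v\in\mathcal V'$. This remains true when more vectors are selected.

We now add $Jt$ vectors, one at a time. Let $\theta=\Sigma^{-1}e_1$ and $\rho=\theta_1$. Fewer than $2Jtr+Jt\le R$ vectors are selected or lie outside $\mathcal V'$. So some unselected $v\in\mathcal V'$ has $|\langle\theta,v\rangle|\ge\rho/H$. By the Sherman–Morrison formula, adding it replaces $\rho$ by
$$\rho'=\rho-\frac{\langle\theta,v\rangle^2}{1+v^\top\Sigma^{-1}v}\le\rho-\frac{\rho^2}{2H^2}.$$
Hence $1/\rho'\ge1/\rho+1/(2H^2)$. After $Jt$ steps we have $\rho\le2H^2/(Jt)$. ∎

## B Proofs

### B.1 Proof of Lemma 2.7

We first choose $C_0$ and then $\Lambda_*$ sufficiently large.

*Case (A).* Let $\mathcal B=\{k:1/(2Q)\le|w_k|\le1/Q\}$. By Chernoff's bound, $|\mathcal B|\ge K/(4Q)$ except with probability $e^{-K/(16Q)}\le e^{-\Lambda}$. For $k\in\mathcal B$, the number $v_k=w_k\phi'(b_k)$ has modulus in $[1/(2Q^2),1]$, and $|g_k(x)-v_kx|\le\mu(\sigma)\le e^{-2\Lambda}$. Corollary 2.4 approximates all $z\in[-1,1]$ with error and failure probability at most $e^{-2\Lambda}$. The total error is at most $(K+1)e^{-2\Lambda}\le e^{-\Lambda}$.

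*Case (B).* Note that $J\le\Lambda$. Set
$$\omega=\frac1{Q\sqrt\Lambda},\qquad H=\frac{4QJ}\omega,\qquad\lambda=e^{-2\Lambda},\qquad t=\lceil C_0\Lambda\rceil .$$
Then $K=3Jt=O(\Lambda^2)$, and the number $R$ in Lemma 2.5 is $O(\Lambda^4)$.

*Truncation.* The coefficient of $x^p$ in $g_k$ is $c_p(b_k)\sigma^{p-1}w_k^p$. Let $v_k\in\mathbb R^J$ collect these for $1\le p\le J$. If $|w_k|\le\omega$, the $p$-th coefficient has modulus at most $\varrho^{p-1}/2$, where $\varrho=\sigma/\sqrt\Lambda\le1/2$. Thus $\|v_k\|_1\le1$, and the truncation error on $[-1,1]$ is at most $\varrho^J\le e^{-2\Lambda}$. Let $\mathcal V$ consist of the $v_k$ with $|w_k|\le\omega$ and of $R$ auxiliary copies of each $\lambda e_p$.

*The hypothesis of Lemma 2.5.* It is trivial for $\theta_1=0$, so let $\theta_1=1$. If $\|\theta\|_\infty>1/\lambda$, the auxiliary vectors suffice. Cover the remaining $\theta$ to $\ell_\infty$-distance $1/H$ by a grid with first coordinate one and at most $(2H/\lambda+2)^J\le e^{3\Lambda^2}$ points. Since $\|v_k\|_1\le1$, it is enough to find $R$ members with $|\langle\theta,v_k\rangle|\ge2/H$ for each grid point.

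Fix a grid point and an index $k$. Then $\langle\theta,v_k\rangle=\Pi(w_k)$ for a polynomial $\Pi$ of degree at most $J$ with $|\Pi'(0)|\ge1/Q$. Write $\|\cdot\|$ for the maximum norm on $[-\omega,\omega]$. The inequalities of Bernstein and Markov for polynomials state that
$$|\Pi'(0)|\le\frac J\omega\|\Pi\|,\qquad\|\Pi'\|\le\frac{J^2}\omega\|\Pi\|.$$
The first gives $\|\Pi\|\ge4/H$. By the second, $|\Pi|\ge2/H$ on a subinterval of length $\omega/(2J^2)$.

So the indices succeed independently, each with probability at least $\omega/(4J^2)\ge\Lambda^{-5/2}/(4Q)$. The expected number of successes is at least $\Lambda^{9/2}/(4Q)\ge2R$. By Chernoff's bound, the hypothesis fails with probability at most $\exp(3\Lambda^2-\Lambda^{9/2}/(32Q))\le e^{-\Lambda}$.

*The subset sum.* Select $K$ vectors by Lemma 2.5, and let $\mathcal B$ index those that are not auxiliary. Give the auxiliary ones independent $U[-1,1]$ coefficients as well. Apply Theorem 2.3 to the vectors $\Sigma^{-1/2}v$ with $\tau=t/3$. For large $C_0$ we have $\kappa\tau\ge2\Lambda\ge J$ and
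$$|\Sigma^{-1/2}e_1|^2\le\frac{32Q^4J\Lambda}t\le\frac{32Q^4\Lambda}{C_0}\le\kappa^2\tau .$$
Also, $\Sigma$ has operator norm at most $K$. Hence, with probability at least $1-e^{-2\Lambda}$, each $ze_1$ with $|z|\le1$ is within $\ell_1$-distance $\sqrt{JK}e^{-2\Lambda}$ of a subset sum. Dropping the auxiliary vectors costs at most $K\lambda$, and truncation costs at most $Ke^{-2\Lambda}$. The uniform error is therefore at most $3Ke^{-2\Lambda}\le e^{-\Lambda}$. ∎

### B.2 Proof of Theorem 2.8

Use Lemma 2.7 with $\Lambda'=\max\{4\Lambda,\Lambda_*\}$. Multiplying $\Lambda$ by a constant changes $N(\Lambda)$ by at most a constant factor, and only changes the constant in (A). Choose an interval $I_0\subset[-\beta,\beta]$ on which $|\phi|$ is bounded away from zero.

Split the first layer into two halves. By Chernoff's bound, at least $cn_{s,1}$ neurons of the first half have bias in $I$, and at least $cn_{s,1}$ neurons of the second half have bias in $I_0$, except with probability $2e^{-\Lambda'}$. Call these *candidates* and *constant neurons*, and condition on all biases. For large $C$, there are at least $n_0K+P$ candidates.

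For $j=1,\dots,n_0$, apply Lemma 2.7 to the first $P$ unassigned candidates and their weights $w_{kj}$. Assign the resulting block $\mathcal B_j$ to input $j$. Earlier assignments depend only on the biases and on earlier columns of $w$, so these weights are still independent and uniform.

A neuron in $\mathcal B_j$ keeps its bias and its link to input $j$. A constant neuron keeps only its bias. All other neurons are disconnected. This mask does not depend on the second layer.

Fix one of the $m$ neurons, say $i$. Except with probability $n_0e^{-\Lambda'}$, every $z$ admits sets $S_j\subset\mathcal B_j$ such that $\sum_{k\in S_j}a_{ik}g_k(x_j)$ is within $e^{-\Lambda'}$ of $z_jx_j$. If we also keep the links to a set $S_0$ of constant neurons, the pre-activation is
$$\sum_{j\ge1}\sum_{k\in S_j}a_{ik}g_k(x_j)+\frac1\sigma\sum_{j\ge0}\sum_{k\in S_j}a_{ik}\phi(b_k).$$
We therefore want $\sum_{k\in S_0}a_{ik}\phi(b_k)$ to be within $\sigma e^{-\Lambda'}$ of
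$$\sigma z_0-\sum_{j\ge1}\sum_{k\in S_j}a_{ik}\phi(b_k),$$
a number of modulus $O(n_0K)$. The number of constant neurons exceeds a large multiple of $n_0K+\Lambda'+\log(1/\sigma)$. By Corollary 2.4, all such numbers can be approximated simultaneously, except with probability $e^{-\Lambda'}$.

The total error is at most $(n_0+1)e^{-\Lambda'}$. The total failure probability is at most $(2+n_0+n_0m+m)e^{-\Lambda'}$. Both are at most $e^{-\Lambda}$. ∎

### B.3 Proofs of Theorem 2.9 and Corollary 2.10

*Proof of Theorem 2.9.* Fix $b_*\in[-\beta,\beta]$ with $\phi(b_*)\ne0$. Add to every hidden target layer a neuron with constant pre-activation $b_*$. From the second layer on, each bias becomes a weight from this neuron. All weights of the extended target are bounded by a constant.

Let $K=\lceil C_1\Lambda\rceil$ and $\eta=e^{-\kappa'K}$, where $\kappa'$ belongs to $D=1$ in Corollary 2.4. Since $L\le\Lambda_0$, we have $\Lambda\le\Lambda_0^2$, and so $L\log K\le(\log(2C_1)+2)\Lambda$. If $\kappa'C_1\ge\log(2C_1)+6$, it follows that
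$$M\eta\,(4nKT)^L\le\epsilon,\qquad2L(n+1)^2K\eta\le\delta.\tag{3}$$

For $1\le l<L$, reserve $K$ neurons of source layer $l+1$ as copies of each neuron in layer $l$ of the extended target. Each output has one copy. Let $E_l$ be the largest pre-activation error on $\mathcal D$ among the copies of target layer $l$. Theorem 2.8, with $\kappa'K$ in place of $\Lambda$, achieves $E_1\le\eta$ except with probability $\eta$.

In later layers, each copy has $K$ incoming weights from each group of copies in the preceding layer. For large $C_1$, Corollary 2.4 shows that their subset sums approximate every admissible weight within $\eta$, except with probability $\eta$. There are at most $L(n+1)^2K$ such events. By (3), all events hold with probability at least $1-\delta$. None of them depends on the target.

Now prune according to any $f_t\in\mathcal F$. If $E_l\le1$, each incoming group contributes an error of at most $M\eta$ through its subset sum, and at most $KTE_l$ through the errors of its members. Thus
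$$E_{l+1}\le(n+1)(M\eta+KTE_l).$$
By induction and (3), $E_l\le M\eta(4nKT)^{l-1}\le1$. The output error is at most $TE_L\le\epsilon$. ∎

*Proof of Corollary 2.10.* Use the same construction with the new $\Lambda$, and give all copies in a group the same mask. They then compute the same function. The failure probability is at most $2L(n+1)^2\eta\le\delta$.

To realize a bias $b$, approximate $b/y$, where $y$ is the actual output of the preceding constant neuron. Inductively, each constant neuron has pre-activation within $M\eta$ of $b_*$, so $|y|\ge|\phi(b_*)|/2$ for large $C_1$. As long as $E_l\le1$, the recursion becomes
$$E_{l+1}\le(n+1)M\eta+T\|W^{(l+1)}\|_\infty E_l .$$
Hence $TE_l\le2nLMT\Gamma\eta\le\epsilon$ for all $l$. ∎

### B.4 Proof of Theorem 3.1

Here constants depend only on $A$, and $\epsilon$ is small. We may assume $m\le\Lambda^{A+2}$. Put
$$q=8A(A+4)+1,\qquad\rho=\Lambda^{-1/(8A)},\qquad J=\lfloor c_1\Lambda/\log(\Lambda/\sigma)\rfloor .$$
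The small constant $c_1\le1$ is chosen after the constants $C,\gamma$ below, which do not depend on it. We have $\Lambda^{1/(2A)}\le J\le\Lambda$ and
$$(\Lambda/\sigma)^{CJ}\le\epsilon^{-Cc_1}.\tag{4}$$
Given a mask, let $\tilde w_{kj}\in\{0,w_{kj}\}$ and $\tilde b_k\in\{0,b_k\}$ be the pruned parameters. The *support* of neuron $k$ is its set of retained inputs. Let $S_i$ be the set of neurons linked to output $i$, and let $h_i$ be the pre-activation of that output.

*Step 1: Taylor constraints.* Suppose the mask gives an $\epsilon$-approximation. Restrict $F=h_i-\sum_jx_j$ to any set of at most $q$ coordinates, setting the others to zero. Then $|F|\le C\epsilon$ on the real cube. Since $|\tanh|\le2$ on the strip $|\mathrm{Im}\,u|\le1$, the function $F$ is holomorphic and bounded by $3m/\sigma$ on the polydisc of radius $1/q$.

The two-constants theorem [20, Section 4.3] gives a universal $\gamma_0\in(0,1)$ with the following property. A holomorphic function that is bounded by $1$ on a disc about zero, and by $y\leq 1$ on its real diameter, is bounded by $y^{\gamma_0}$ on the disc of half the radius. Applying this one variable at a time gives $|F|\le(C\epsilon)^\gamma\,3m/\sigma$ on the polydisc of radius $1/(2q)$, where $\gamma=\gamma_0^q$.

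For a multi-index $\alpha$ of degree $p\ge2$, the coefficient of $x^\alpha$ in $F$ is $\sigma^{p-1}\binom p\alpha$ times the sum in (5). Cauchy's estimates and (4) therefore give
$$\Big|\sum_{k\in S_i}a_{ik}\,c_p(\tilde b_k)\,\tilde w_k^\alpha\Big|\le\eta:=\epsilon^{\gamma/2}\qquad\text{if }2\le p\le3J\text{ and }|\operatorname{supp}\alpha|\le q.\tag{5}$$

*Step 2: Typical first layers.* We show that three properties hold with probability $1-o(1)$.

**(i)** All entries and all $2\times2$ minors of $(w_{kj})$ have modulus at least $\Lambda^{-C}$. Moreover, $|c_p(\tilde b_k)|\ge\Lambda^{-CJ}$ for all odd $p\le3J$ and both values of $\tilde b_k$.

A minor has modulus at most $y$ with probability at most $2\sqrt y$, so the first claim follows from a union bound. For odd $p$, the Taylor series of tanh gives $|c_p(0)|\ge(2/\pi)^{p+1}$. Since $\tanh'=1-\tanh^2$, the function $(-1)^pc_p(b)$ is a monic polynomial of degree $p+1$ in $\tanh b$. With probability $1-o(1)$, every $\tanh b_k$ has distance at least $\Lambda^{-C}$ from all roots of these polynomials. This proves the second claim.

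**(ii)** Let $r_0=Aq+A+3$. For every set $U$ of $q$ inputs and every $k$, fewer than $r_0$ other indices $k'$ are *close* to $k$. Close means that the lines spanned by the restrictions $w_{k,U}$ and $w_{k',U}$ form an angle with sine at most $\rho$.

Given $w_k$, the other indices are close independently, each with probability at most $C\rho^{q-1}\le1/(m\Lambda)$. So (ii) fails with probability at most $n^qm\Lambda^{-r_0}=o(1)$.

For a nonempty set $U$ of fewer than $q$ inputs and $1\le s\le J$, put $p_s=2(q+s)+1\le3J$ and $\alpha^{U,s}=\mathbf 1_U+(p_s-|U|)e_{\min U}$.

**(iii)** For all such $U$, all $r\le J$, all distinct $k_1,\dots,k_r$ and all bias masks,
$$\Big|\det\Big(c_{p_s}(\tilde b_{k_t})\,w_{k_t}^{\alpha^{U,s}}\Big)_{s,t\le r}\Big|\ge\Lambda^{-CJr}.$$

Let $j=\min U$. Condition on everything except $w_{k_1j},\dots,w_{k_rj}$, and reveal these in order. Expanding the leading $t\times t$ minor $\Delta_t$ along its last column gives, almost surely,
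$$\Delta_t=\Delta_{t-1}\,c_{p_t}(\tilde b_{k_t})\Big(\prod_{j'\in U\setminus\{j\}}w_{k_tj'}\Big)\pi_t(w_{k_tj}).$$
Here $\Delta_0=1$, and $\pi_t$ is a monic polynomial of degree at most $3J$ determined by the variables revealed earlier.

For $w\sim U[-1,1]$ and every complex $z$, we have $\mathbb E|w-z|^{-1/2}\le2$. By Hölder's inequality, the conditional expectation of $|\pi_t(w_{k_tj})|^{-1/(6J)}$ is at most $2$. So $\prod_t|\pi_t(w_{k_tj})|\le\Lambda^{-6C'Jr}$ has probability at most $(2\Lambda^{-C'})^r$. For each $r$ there are at most $n^q(2m)^r$ choices. A union bound with large $C'$, together with (i), proves (iii).

Fix a first layer with these properties. We will use the following volume bound. If an $r\times r$ matrix $Y$ has $|\det Y|\ge\Lambda^{-CJr}$ and $a$ is uniform on $[-1,1]^r$, then by (4), for every $y$,
$$\Pr(\|Ya+y\|_\infty\le\eta)\le\eta^r/|\det Y|\le\eta^{r/2}.\tag{6}$$

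*Step 3: Supports are small.* With probability $1-o(1)$, all $|a_{ik}|\ge\Lambda^{-C}$. Suppose that, in a ticket, the support of some neuron of $S_i$ contains a set $U$ of size $q$. Let $\mathcal K$ be the set of all neurons of $S_i$ whose support contains $U$. Let $p\in\{J,J+1\}$ be odd, and for $k\in\mathcal K$ put
$$\hat w_k=w_{k,U}/|w_{k,U}|,\qquad\xi_k=a_{ik}\,c_p(\tilde b_k)\,|w_{k,U}|^p .$$
Let $k_*$ maximize $|\xi_k|$, and let $\mathcal N\subset\mathcal K$ be the set of indices close to $k_*$. Fix distinct $j_1,j_2\in U$ and define
$$\Pi(u)=\langle\hat w_{k_*},u\rangle^{p-q-|\mathcal N|}\prod_{j\in U}u_j\prod_{k\in\mathcal N}(w_{kj_1}u_{j_2}-w_{kj_2}u_{j_1}).$$
Every monomial of $\Pi$ has degree $p$ and support $U$, and the moduli of the coefficients sum to at most $C^J$. Thus (5) gives $|\sum_{k\in\mathcal K}\xi_k\Pi(\hat w_k)|\le C^J\eta$.

By (i) and (ii), $|\Pi(\hat w_{k_*})|\ge\Lambda^{-C}$. The terms with $k\in\mathcal N$ vanish. For all other $k$, since $\rho^2J\ge\Lambda^{1/(4A)}$,
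$$|\Pi(\hat w_k)|\le2^{r_0}(1-\rho^2)^{(p-q-r_0)/2}\le C\exp(-\Lambda^{1/(4A)}/4).$$
The term $k_*$ therefore dominates, and the sum has modulus at least $|\xi_{k_*}|\Lambda^{-C}/2\ge\Lambda^{-CJ}$. By (4), this is a contradiction for small $c_1$. Hence every neuron used by a ticket has fewer than $q$ inputs.

*Step 4: Each input needs many neurons.* In a ticket, at least one neuron connects input $j$ to output $i$. Suppose that exactly $r\le J$ do. The constraints (5) for $\alpha^{\{j\},1},\dots,\alpha^{\{j\},r}$ involve only these neurons. By (iii), (6) and a union bound over $i$, $j$, the neurons and their bias masks, this happens in some ticket with probability at most $n^2\sum_{r\ge1}(2m\sqrt\eta)^r=o(1)$.

*Step 5: Counting masks.* Fix a mask in which every neuron in use has fewer than $q$ inputs, and more than $J$ neurons connect each input to each output. Fix $i$, and group the neurons of $S_i$ by their support. For each nonempty support $U$, choose $r_U$ neurons from its group, where $r_U$ is the smaller of $J$ and the size of the group. Every input $j$ satisfies $\sum_{U\ni j}r_U\ge J$. Hence $r:=\sum_Ur_U\ge nJ/q$.

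Consider the $r$ constraints (5) for the $\alpha^{U,s}$ with $s\le r_U$, as a system in the $r$ chosen weights $a_{ik}$. A neuron with support $U'$ enters the rows of $U$ only if $U\subset U'$. Ordered by support size, the system is therefore block triangular, and (iii) applies to its diagonal blocks. Conditionally on the other weights, (6) bounds its probability by $\eta^{nJ/(2q)}$.

The $n$ outputs have independent weights, and there are at most $2^{3mn}$ masks. A ticket therefore exists with probability at most
$$o(1)+2^{3mn}\exp\Big(-\frac{\gamma n^2J\Lambda}{4q}\Big).$$
This tends to zero if $c$ is small enough. ∎

### B.5 Proof of Theorem 3.2

Let $\zeta=c_1/m^3$ for a small constant $c_1$. Consider the event that
$$|a_{1k}|\ge\zeta,\qquad|w_{k1}|\ge\zeta,\qquad\big||w_{k1}|-2^l|w_{k'1}|\big|\ge\zeta$$
for all $k$, all $k'\ne k$ and all $l\in\mathbb Z$. It fails with probability $O(m^2\zeta\log(1/\zeta))\le1/4$. So there is an outcome in this event for which a ticket exists.

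Since $\phi'\ge1$, the output pre-activation $h$ of that ticket satisfies $|h(x)-x|\le\epsilon<1$ on $[-1,1]$. In particular, some hidden neuron $k$ keeps both of its links.

The function $h(x)-x$ is an affine function with coefficients $O(m)$, plus a series of exponentials $e^{i\nu x}$ with frequencies $\nu=\pm2^{r'}w_{k'1}$. The moduli of the coefficients of this series sum to at most $m$. Choose $r$ with $\zeta^{-2}\le2^r<2\zeta^{-2}$. The frequency $\nu_*=2^rw_{k1}$ has a coefficient of modulus at least $2^{-s-2}\zeta^{2s+3}$. Its distance from zero and from all other frequencies is at least $1/(2\zeta)$.

Fix a smooth probability density $\chi$ with compact support in $(-1,1)$. The Fourier transforms of $\chi(x)$ and $x\chi(x)$ are $O(|\nu|^{-2s-5})$. Integrating $h(x)-x$ against $\chi(x)e^{-i\nu_*x}$ gives
$$\epsilon\ge2^{-s-2}\zeta^{2s+3}-Cm\zeta^{2s+5}\ge2^{-s-3}\zeta^{2s+3}$$
for small $c_1$. Substituting $\zeta=c_1/m^3$ proves the claim. ∎
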